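# Agnostic Learning of Sparse Halfspaces with Unbounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agnostic learning of halfspaces over 3-sparse vectors in $\{-1,0,1\}^n$. Daniely, Linial and Shalev-Shwartz gave a polynomial-time learner that uses $\tilde O(n^2/\varepsilon^2)$ examples, and conjectured that $\tilde O(n^{3/2}/\varepsilon^2)$ suffice. The obstacle is precision: weights can be exponentially large, and their sums can cancel at many different scales. We give a semidefinite program that competes with all real weights using $\kappa^2n^{3/2}\,\mathrm{poly}(\log n,1/\varepsilon)$ examples, where $\kappa$ measures the dependence that runs through all three active features. This proves the conjectured dependence on $n$ whenever $\kappa$ is polylogarithmic, which includes every pairwise independent distribution and every mixture of polylogarithmically many of them. The exponent $3/2$ is optimal already at $\kappa=1$ if noisy 3XOR is hard. The main step shows that nearly every cancellation occurs at a scale that is either on a short global list or on the short list of a single feature. We do not prove the conjecture for all distributions, nor its dependence on $\varepsilon$.

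## 1 Introduction

In many prediction tasks the set of possible features is large, while each example activates only a few of them. An example might name a user, an item and a context. The simplest classifier gives each feature a weight and thresholds the sum. With $n$ features it can be learned from $O(n/\varepsilon^2)$ examples under arbitrary label noise, if running time is ignored.

Efficient learners appear to need more data. For three active features, Daniely, Linial and Shalev-Shwartz [1] ruled out $n^{3/2-\delta}$ examples under a hardness assumption for refuting random 3SAT. They gave an efficient learner with $\tilde O(n^2/\varepsilon^2)$ examples, and conjectured that $\tilde O(n^{3/2}/\varepsilon^2)$ are enough.

For integer weights with few digits, Fourier inversion writes the classifier as a combination of rank-one tensors with small total coefficient, and methods for tensor completion apply. General halfspaces do not have such weights: the 3-sparse inequalities $w_v>0$ and $w_{v+1}>w_v+w_{v-1}$ already force exponential growth. Nor can the weights be rounded, since the distribution may lie entirely along the decision boundary. We show that unbounded precision nevertheless costs only logarithmic factors, unless the three features are strongly dependent in a specific sense.

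**Problem formulation.** Let $V_1,V_2,V_3$ be disjoint sets of features, of sizes $n_1,n_2,n_3$. An example is a triple $e=(i,j,k)\in V_1\times V_2\times V_3$ with a label $y\in\{\pm1\}$, drawn from an unknown distribution. A halfspace is
$$h_w(e)=\operatorname{sign}(t_e),\qquad t_e=w_i+w_j+w_k,$$
with arbitrary real weights and $\operatorname{sign}(0)=1$. Let $\mathrm{opt}$ be the least error of a halfspace. The learner may output any classifier, and nothing is assumed about the labels.

This contains the setting of [1]. Take each $V_s$ to be a copy of the $2n$ signed coordinates together with a padding symbol, list the nonzero entries of the vector in some order, and add the bias to the weights of $V_1$.

Let $\mu$ be the law of $e$. Draw $i$, then draw two triples $(i,j,k)$ and $(i,j',k')$ independently given $i$. Let $\pi_1$ be the law of the crossed pair $(j,k')$, and set
$$\kappa_1=\sum_{j,k}\frac{\pi_1(j,k)^2}{\mu(j)\mu(k)}. \tag{1}$$
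Define $\kappa_2,\kappa_3$ by conditioning on the second or third feature instead. The *three-way dependence* of $\mu$ is $\kappa=\max_s\kappa_s$.

In terms of the normalized co-occurrence matrices $M_{st}(u,v)=\mu(u,v)/\sqrt{\mu(u)\mu(v)}$, whose singular values are at most one, we have $\kappa_1=\|M_{21}M_{13}\|_F^2$. Thus $\kappa$ counts only dependence that passes from one feature through a second to the third.

**Notations.** We write
$$N=n_1+n_2+n_3,\qquad \lambda=\lceil\log_2N\rceil,\qquad d=\sqrt{n_1n_2n_3}+N.$$
The *scale* of a nonzero real $z$ is $\mathrm{sc}(z)=\lfloor\log_2|z|\rfloor$. A tensor is a real function on triples. Throughout, $0<\varepsilon\le1/2$, and $C,C'$ are absolute constants that may differ between occurrences.

### 1.1 Algorithm

We minimize the absolute loss over a convex set of tensors. Let $\mathcal K_1$ consist of the tensors $f(i,j,k)=\langle\phi_i,\psi_{jk}\rangle$ for which there are vectors $\phi_i,\psi_{jk},\chi_{jk}$ of norm at most one with
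$$\langle\psi_{jk},\psi_{j'k'}\rangle=\langle\chi_{jk'},\chi_{j'k}\rangle\qquad\text{for all }j,j',k,k'. \tag{2}$$
Define $\mathcal K_2,\mathcal K_3$ by giving the role of $i$ to the second or third feature. These constraints are linear in a Gram matrix, so each set is convex and has a semidefinite description of polynomial size.

Frequent pairs of features need separate treatment. Given a set $P$ of pairs, call a triple *heavy* if it contains a pair from $P$, and *light* otherwise. For a heavy triple $e$, let $p(e)$ be its first such pair and $v(e)$ its remaining feature. Let $\mathcal M$ consist of the functions $e\mapsto\langle x_{p(e)},z_{v(e)}\rangle$ on heavy triples, with all vectors of norm at most one.

Finally, let $\mathcal F(P,R)$ be the set of tensors with entries in $[-3,3]$ that agree

- on the light triples with an element of $R(\mathcal K_1+\mathcal K_2+\mathcal K_3)$, and
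- on the heavy triples with an element of $2\lambda\mathcal M$.

> **Algorithm 1** (input: $m$, $\varepsilon$)
>
> 1. Draw $m'=\lceil\varepsilon^2m/\lambda^2\rceil$ examples. Let $P$ be the set of pairs that occur in them.
> 2. Set $R=\sqrt{\varepsilon^3m/(\lambda^2d)}$.
> 3. Draw $m$ examples $(e_a,y_a)$. Find $\hat f\in\mathcal F(P,R)$ minimizing $\frac1m\sum_a|f(e_a)-y_a|$ to within $\varepsilon$.
> 4. Draw $m$ more examples. Output the classifier $\operatorname{sign}(\hat f-\theta)$, $\theta\in\mathbb R$, with the fewest mistakes on them.

The algorithm needs neither $\kappa$ nor a bound on the weights. Scales appear only in its analysis.

### 1.2 Main Result

**Theorem 1.1.** *There are absolute constants $C,C'$ such that if*
$$m\ \ge\ C\,\kappa^2\,\big(\sqrt{n_1n_2n_3}+N\big)\,(\lambda/\varepsilon)^{16},$$
*then, with probability at least $9/10$, Algorithm 1 outputs a classifier of error at most $\mathrm{opt}+C'\varepsilon$. It uses at most $3m$ examples and runs in time polynomial in $N$ and $m$.*

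For 3-sparse vectors the bound is $\kappa^2n^{3/2}\,\mathrm{poly}(\log n,1/\varepsilon)$. For any fixed odd sparsity $k$, grouping the active coordinates into blocks of sizes $(k-1)/2$, $(k-1)/2$ and $1$ gives $\kappa^2n^{k/2}\,\mathrm{poly}(\log n,1/\varepsilon)$, with $\kappa$ computed for the blocks. We have not optimized the exponent 16.

The matrix form of (1) gives the following examples, none of which restricts the frequencies of individual features.

- If the features are pairwise independent, then $\kappa=1$. This includes the uniform distribution on any Latin square, where two features determine the third.
- More generally, $\kappa=1$ if one feature is independent of each of the other two, however those two depend on each other.
- A mixture of $T$ pairwise independent distributions has $\kappa\le T$.

All three pairs can also be strongly dependent. If $i=(x,y)$, $j=(x,z)$ and $k=(y,z)$ for independent $x,y,z$, then $\kappa=1$. Separate clusters of features cost nothing either.

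**Corollary 1.2.** *Suppose that two of the three feature sets are partitioned into corresponding clusters, and that these two features of an example always lie in corresponding clusters. Then Theorem 1.1 holds with $\kappa$ replaced by the largest three-way dependence of $\mu$ conditioned on a cluster. The learner need not know the clusters.*

### 1.3 Related Work

*Sparse halfspaces.* The upper bound of [1] fixes one feature and learns the remaining threshold matrix by the method of Hazan, Kale and Shalev-Shwartz [2]. That method handles arbitrary weights because a threshold matrix has logarithmic factorization norm, a fact we use for the heavy triples. Fixing a feature costs a factor of $n$. We know of no published bound below $n^2$ for arbitrary weights, even under pairwise independence.

*Tensor completion and refutation.* Barak and Moitra [3] connected noisy tensor completion to the refutation of random 3XOR, and obtained $\tilde O(n^{3/2})$ samples for tensors of bounded norm under uniform sampling. Foster and Risteski [4] obtained fast agnostic rates. Abascal, Guruswami and Kothari [5] refuted XOR instances with arbitrary support and random signs. Our generalization bound follows this line of work: it uses the Cauchy–Schwarz step of [3, 5], the separation of frequent pairs from [5], and the diagonal reweighting of Hsieh, Kothari and Mohanty [6]. What is new here is that such a relaxation approximately contains halfspaces of unbounded precision.

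*Differences of sums.* Rewriting a comparison of $w_j+w_k$ with $w_{j'}+w_{k'}$ as a comparison of differences is Fredman's trick [7]. Placing a short relation inside a larger random set is the idea behind Kikuchi matrices [8] and their use in lower bounds for locally decodable codes [9]. Lemma 2.2 combines these ideas with a balanced search tree and the Hoeffding decomposition [10].

## 2 Analysis of the Semidefinite Learner

The proof has two parts. Section 2.1 shows that the relaxation approximates every halfspace, and Section 2.2 shows that it does not overfit. Section 2.3 combines them. The technical proofs are in the appendices.

### 2.1 Approximation Analysis

**Theorem 2.1 (Approximation).** *For every $\mu$ and every halfspace $h$, there is a tensor $f$ with entries in $[-3,3]$ such that*
$$\Pr_{e\sim\mu}[f(e)\ne h(e)]\le11\varepsilon,\qquad f\in R_0(\mathcal K_1+\mathcal K_2),\qquad R_0=C\kappa\,\lambda^7\varepsilon^{-6}\log(2/\varepsilon).$$
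*By symmetry, any two of $\mathcal K_1,\mathcal K_2,\mathcal K_3$ may be used.*

At a single scale, testing the size or sign of $t_e$ is cheap by Fourier inversion. The difficulty is the number of scales. The next lemma controls it with no assumption on the weights.

**Lemma 2.2.** *Let $J,K$ be disjoint sets of size at most $N$, carrying positive probability measures $\mu_J,\mu_K$. Let $u(j,k)=w_j-w_k$ for arbitrary real weights. For every integer $r\ge1$ there are a set $G\subset\mathbb Z$, lists $A(v)\subset\mathbb Z$ for $v\in J\cup K$, and a set $X\subset J\times K$ with*
$$|G|\le32r\lambda,\qquad \mathbb E_{\mu_J}|A(j)|,\ \mathbb E_{\mu_K}|A(k)|\le256\lambda,\qquad(\mu_J\otimes\mu_K)(X)\le\frac{256\lambda}{r},$$
*such that whenever $(j,k),(j',k')\notin X$ and $u(j,k)\ne u(j',k')$,*
$$\mathrm{sc}\big(u(j,k)-u(j',k')\big)\in G\cup A(j)\cup A(k)\cup A(j')\cup A(k').$$

The relaxation can afford a test at every scale listed by two features of a triple. It cannot directly afford a test at a scale listed by only one. We show that such a test is almost never needed: once the shared tests are done, that one feature nearly determines the sign. Both statements are proved in Appendix A.

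### 2.2 Generalization Analysis

**Theorem 2.3.** *Let $m\ge N$, let $(e_a)$ be a sequence of at most $m$ triples, and let $\sigma_a$ be independent uniform signs.*

*(a) If every pair of features occurs in at most $\Delta$ of the triples, where $\Delta\ge1$, then for $s=1,2,3$,*
$$\mathbb E\sup_{f\in\mathcal K_s}\sum_a\sigma_af(e_a)\le C(\Delta\lambda)^{1/4}\sqrt{md}.$$

*(b) If all the triples are heavy, then*
$$\mathbb E\sup_{f\in\mathcal M}\sum_a\sigma_af(e_a)\le C\sqrt{m(|P|+N)}.$$

This theorem does not involve $\kappa$. It is proved in Appendix B.

### 2.3 Proof of Theorem 1.1

A pair of probability at least $C\lambda/m'$ is missed in Step 1 with probability at most $e^{-C\lambda}$. There are at most $N^2$ pairs. So with probability at least $0.97$, every pair outside $P$ has probability below $C\lambda/m'$. Fix such a $P$.

Let $\Delta\ge1$ be the least bound on the multiplicity of a pair among the light triples drawn in Step 3. Each multiplicity is dominated by a binomial variable of mean at most $C\lambda m/m'\le C\lambda^3/\varepsilon^2$. Chernoff's bound and a union bound give $\mathbb E\Delta\le C\lambda^3/\varepsilon^2$.

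Apply Theorem 2.3 to the light and heavy triples separately, and use Jensen's inequality. The expected Rademacher average of $\mathcal F(P,R)$ is at most
$$CR\,\frac{\lambda}{\sqrt\varepsilon}\sqrt{\frac dm}+C\lambda\sqrt{\frac{3m'+N}{m}}\le C'\varepsilon.$$
The loss $|f(e)-y|$ is 1-Lipschitz in $f(e)$ and lies in $[0,4]$. By symmetrization, contraction and McDiarmid's inequality [11], with probability at least $0.97$ its empirical and expected values differ by at most $C\varepsilon$, uniformly over $\mathcal F(P,R)$.

Next we exhibit a good feasible point. Let $h=h_w$ be an optimal halfspace. On heavy triples, $h$ is a matrix with rows indexed by pairs and columns by features. Sort the columns by weight, and pad their number to $2^\lambda$. Each row is then $-1$ on a prefix and $+1$ on the rest, so it is a signed sum of at most $2\lambda$ indicators of distinct dyadic intervals. Each column lies in $\lambda+1$ dyadic intervals. Since $\sqrt{2\lambda(\lambda+1)}\le2\lambda$, the restriction of $h$ to heavy triples lies in $2\lambda\mathcal M$.

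Our assumption on $m$ gives $R\ge R_0$. Let $f^*$ equal $h$ on heavy triples and the tensor of Theorem 2.1 on light triples. Then $f^*\in\mathcal F(P,R)$ and $\mathbb E|f^*(e)-y|\le2\,\mathrm{opt}+44\varepsilon$. Hence
$$\mathbb E|\hat f(e)-y|\le2\,\mathrm{opt}+C\varepsilon.$$

For $\theta$ uniform in $[-1,1]$, we have $\Pr_\theta[\operatorname{sign}(\hat f(e)-\theta)\ne y]\le|\hat f(e)-y|/2$. So some threshold has error at most $\mathrm{opt}+C\varepsilon$. Thresholds of a fixed function have VC dimension one, so Step 4 loses at most a further $C\varepsilon$ with probability at least $0.97$. The three failure probabilities sum to less than $1/10$. Step 3 is a bounded semidefinite program of polynomial size, which gives the running time. ∎

*Proof of Corollary 1.2.* Say the clusters partition $V_1$ and $V_2$. Apply Theorem 2.1 within each cluster $\omega$, obtaining $f^\omega=R_0(f_1^\omega+f_2^\omega)$ with $f_s^\omega\in\mathcal K_s$.

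Place the vectors representing the different $f_1^\omega$ in orthogonal spaces. Take $\phi_i$ from the cluster of $i$, and take $\psi_{jk},\chi_{jk}$ from the cluster of $j$. Both sides of (2) vanish when $j$ and $j'$ lie in different clusters, so (2) still holds. Thus $\sum_\omega\mathbf 1[i,j\in\omega]f_1^\omega\in\mathcal K_1$, and the same argument applies to $\mathcal K_2$. This gives the conclusion of Theorem 2.1 for $\mu$, which is the only place where $\kappa$ was used. ∎

### 2.4 Computational Limit and Noisy 3XOR

The hard distributions in [1] are supported on fewer than $n^{3/2}$ points and need not have small $\kappa$. A standard reduction shows that bounding $\kappa$ should not lower the exponent.

In noisy 3XOR, a uniformly random sign $x_v$ is hidden at each feature, and $n_1=n_2=n_3=n$. One sees $m$ uniform triples. Their labels are either $x_ix_jx_k$, flipped independently with probability $1/10$, or independent uniform signs. Distinguishing the two cases in polynomial time is conjectured to be impossible when $m\le n^{3/2-\delta}$; see [3, 4].

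**Proposition 2.4.** *A polynomial-time learner with excess error $1/10$ from $m$ examples, for distributions with $\kappa=1$, distinguishes these cases from $m+O(1)$ examples.*

*Proof.* For signs $a,b,c$ we have $-\operatorname{sign}(a+b+c)\,abc=(1-ab-bc-ca)/2$. With high probability $x$ is asymptotically balanced on each $V_s$, and then $h_{-x}$ has error $0.3+o(1)$ in the first case. The learner therefore reaches error $0.4+o(1)$. In the second case every classifier has error $1/2$. A constant number of fresh examples tells these apart. ∎

### 2.5 Open Problems and Future Directions

*Arbitrary distributions.* The parameter $\kappa$ can be polynomial in $n$, so Theorem 1.1 falls short of the distribution-free conjecture. The loss occurs at one step, inequality (3), where the exceptional set of Lemma 2.2 is measured under $\pi_s$ instead of a product measure. Removing it requires a way to handle scales that are determined by a rare pair of features but by neither feature alone.

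*Dependence on the accuracy.* Our norm bound grows polynomially in $1/\varepsilon$. We do not know whether the conjectured $\varepsilon^{-2}$ holds even for $\kappa=1$.

## A Proof of Theorem 2.1 for the Approximation Analysis

We first prove Lemma 2.2. We then show that the scale of almost every triple is listed by one of its features, that shared tests almost always suffice to find its sign, and that the resulting rule lies in the relaxation.

### A.1 Proof of Lemma 2.2

**Lemma A.1.** *For every finite $Z\subset\mathbb R$ there are sets $S(z)\subset\mathbb Z$, of size at most $2\lceil\log_2|Z|\rceil$, such that $\mathrm{sc}(z-z')\in S(z)\cup S(z')$ for all distinct $z,z'\in Z$.*

*Proof.* Cut $Z$ at a point $\theta\notin Z$ into two parts whose sizes differ by at most one, and recurse on both parts. Each $z$ takes part in at most $\lceil\log_2|Z|\rceil$ cuts. For each of them, put $\mathrm{sc}(z-\theta)$ and $\mathrm{sc}(z-\theta)+1$ into $S(z)$.

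Let $\theta$ be the cut that separates $z$ from $z'$, and suppose that $z$ is at least as far from it as $z'$. Then $|z-\theta|\le|z-z'|\le2|z-\theta|$, so $\mathrm{sc}(z-z')\in S(z)$. ∎

Draw $j_1,\dots,j_r\sim\mu_J$ and $k_1,\dots,k_r\sim\mu_K$ independently, and let
$$U=\sum_{a=1}^r w_{j_a}-\sum_{b=1}^rw_{k_b}.$$
This variable takes at most $N^{2r}$ values. Apply Lemma A.1 to them, so that $|S(U)|\le4r\lambda$. For each integer $\ell$ put
$$F_\ell=\mathbf 1[\ell\in S(U)],\qquad p_\ell=\mathbb EF_\ell,\qquad F_\ell(j,k)=\mathbb E[F_\ell\mid j_1=j,\ k_1=k].$$
Then $\sum_\ell p_\ell\le4r\lambda$. Write
$$F_\ell(j,k)=p_\ell+g_\ell(j)+g_\ell(k)+H_\ell(j,k),$$
where $g_\ell$ has mean zero on each of $J$ and $K$, and $H_\ell$ has mean zero in each argument when the other is fixed.

The variable $F_\ell$ is symmetric in the $j_a$ and in the $k_b$. Hence the functions $g_\ell(j_a)$, $g_\ell(k_b)$ and $H_\ell(j_a,k_b)$, for $1\le a,b\le r$, are distinct orthogonal components of its Hoeffding decomposition. Bessel's inequality gives
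$$r\,\mathbb Eg_\ell(j)^2+r\,\mathbb Eg_\ell(k)^2+r^2\,\mathbb EH_\ell(j,k)^2\le\mathbb EF_\ell^2=p_\ell.$$
Summing over $\ell$,
$$\sum_\ell\mathbb Eg_\ell(j)^2\le4\lambda,\qquad\sum_\ell\mathbb Eg_\ell(k)^2\le4\lambda,\qquad\sum_\ell\mathbb EH_\ell^2\le\frac{4\lambda}r.$$
Define
$$G=\{\ell:p_\ell\ge\tfrac18\},\qquad A(v)=\{\ell:g_\ell(v)\ge\tfrac18\},\qquad X=\{(j,k):H_\ell(j,k)\ge\tfrac18\text{ for some }\ell\}.$$
The three size bounds follow from Markov's inequality.

Now let $\ell=\mathrm{sc}(u(j,k)-u(j',k'))$. Complete both pairs with the same $2r-2$ remaining draws. The two resulting values of $U$ differ by $u(j,k)-u(j',k')$, so at least one of them has $\ell$ in its set. Taking expectations,
$$F_\ell(j,k)+F_\ell(j',k')\ge1.$$
One of these two numbers is at least $1/2$, so one of its four components is at least $1/8$. If neither pair is in $X$, that component is $p_\ell$ or a value of $g_\ell$. ∎

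### A.2 Almost every scale is listed

Let $h=h_w$, and discard features of probability zero. Adding a small positive constant to the weights of $V_1$, we may assume that no $t_e$ is zero. Write $\tau_e=\mathrm{sc}(t_e)$.

Call $e$ *irregular* if $\log_2|t_e|$ is at distance less than $\varepsilon$ from an integer. Multiplying $w$ by $2^\theta$, with $\theta$ uniform in $[0,1]$, preserves $h$ and makes each triple irregular with probability $2\varepsilon$. So we may assume that the irregular triples have mass at most $2\varepsilon$.

Draw $e=(i,j,k)$ and $e'=(i,j',k')$ as in the definition of $\pi_1$. Then
$$t_e-t_{e'}=u(j,k')-u(j',k),$$
and both crossed pairs have law $\pi_1$. Apply Lemma 2.2 to $V_2,V_3$ with their marginals and an integer $r$ chosen below. Call $(e,e')$ *exceptional* if either crossed pair lies in $X$. This relation is symmetric. By Cauchy–Schwarz,
$$\Pr[(e,e')\text{ is exceptional}]\le2\pi_1(X)\le2\sqrt{\kappa\cdot256\lambda/r}=:\eta. \tag{3}$$

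Do the same for triples sharing their second or third feature. Merge the three global sets, merge the two lists that each feature receives, and include $\ell\pm1$ with every element $\ell$. Call the results $G_0$ and $A(v)$. They satisfy $|G_0|\le Cr\lambda$ and $\mathbb E|A(v)|\le C\lambda$ on each $V_s$, and they have the following property.

> **(P)** Suppose $(e,e')$ is a non-exceptional pair sharing a given feature, and $|t_e|/2\le|t_e-t_{e'}|\le2|t_e|$. Then $\tau_e$ lies in $G_0$, or in $A(v)$ for a feature $v$ in one of the other four positions of $e$ and $e'$.

For $i\in V_1$, let $q_i$ be the least integer with $\Pr[\tau_{e'}\le q_i\mid i]\ge\varepsilon$. Define
$$B(i)=\{q_i,q_i+1\}\cup\big\{\ell:\Pr[\ell\in A(j')\cup A(k')\mid i]\ge\varepsilon/2\big\}.$$
Then $\mathbb E|B(i)|\le C\lambda/\varepsilon$. Put $B(v)=\emptyset$ for $v\notin V_1$. Call $e$ *listed* if $\tau_e\in G_0\cup B(i)\cup A(j)\cup A(k)$.

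**Lemma A.2.** *The unlisted triples have mass at most $\varepsilon+2\eta/\varepsilon$.*

*Proof.* The event $\tau_e<q_i$ has probability at most $\varepsilon$. Any other unlisted $e$ has $\tau_e\ge q_i+2$. Fix such an $e$, and draw $e'$ given $i$.

With probability at least $\varepsilon$ we have $\tau_{e'}\le q_i$. Then $|t_{e'}|<|t_e|/2$, so the inequalities in (P) hold. Since $\tau_e\notin B(i)$, the event $\tau_e\in A(j')\cup A(k')$ has probability below $\varepsilon/2$. Also $\tau_e\notin G_0\cup A(j)\cup A(k)$. By (P), the pair $(e,e')$ is therefore exceptional with conditional probability at least $\varepsilon/2$. Now apply (3). ∎

### A.3 Shared tests determine the sign

There are fewer than $N^3$ distinct values $\tau_e$. Make them the nodes of a balanced binary search tree, whose root-to-leaf paths have at most $3\lambda$ nodes. Write $\nu^-$ and $\nu^+$ for the least and greatest nodes in the subtree of $\nu$. The *closure* of a set of integers consists of those of its elements that are nodes, together with all their ancestors.

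Let $\bar G$ be the closure of $G_0\cup\{\text{root}\}$. Let $L(v)$ be the union of $\bar G$ and the closure of $A(v)\cup B(v)$. Then
$$|\bar G|\le Cr\lambda^2,\qquad\mathbb E|L(v)\setminus\bar G|\le s_0:=C\lambda^2/\varepsilon\quad\text{on each }V_s,$$
where we take $s_0\ge1$. Choose the least $r$ for which $\eta\le\varepsilon^2/s_0$. By (3),
$$r\le C\kappa\lambda^5/\varepsilon^6. \tag{4}$$

Let $S_e$ be the set of nodes that lie in at least two of $L(i),L(j),L(k)$. It contains $\bar G$ and is closed under taking ancestors.

If $\tau_e\notin S_e$, define the *exit* of $e$ to be the first node outside $S_e$ on the path from the root to $\tau_e$. A feature $v$ of $e$ *owns* $e$ if the exit lies in $L(v)$. There is at most one owner, because the exit is not in $S_e$. If $e$ is listed and $\tau_e\notin S_e$, there is exactly one, because each list is closed under taking ancestors.

**Lemma A.3.** *If $e$ and $e'$ have the same owner, the same exit and opposite signs, then they form an exceptional pair at that owner.*

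*Proof.* Say the owner is $i$, the exit is $\nu$, and $|t_e|\ge|t_{e'}|$. Opposite signs give $|t_e|\le|t_e-t_{e'}|\le2|t_e|$. If the pair were not exceptional, (P) would give $\tau_e\in L(v)$ for some $v\in\{j,k,j',k'\}$. Since $\nu$ is on the path to $\tau_e$, we would have $\nu\in L(v)$. But also $\nu\in L(i)$, so $\nu$ would lie in $S_e$ or in $S_{e'}$. This is impossible, since $\nu$ is the exit of both. ∎

For $\nu\in L(v)\setminus\bar G$, let $p^\pm(v,\nu)$ be the probability, given $v$, that $e$ is owned by $v$, has exit $\nu$, and has $h(e)=\pm1$. Let $\gamma(v,\nu)\in\{\pm1\}$ be the more likely sign, breaking ties arbitrarily. Put $\gamma(v,\nu)=0$ for all other $\nu$.

Lemma A.3 and (3) give $\mathbb E_v\sum_\nu p^+p^-\le\eta$ on each $V_s$. By Cauchy–Schwarz,
$$\mathbb E_v\sum_{\nu\in L(v)\setminus\bar G}\min(p^+,p^-)\le\mathbb E_v\sum_{\nu\in L(v)\setminus\bar G}\sqrt{p^+p^-}\le\sqrt{s_0\eta}\le\varepsilon. \tag{5}$$
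So the owned triples whose sign differs from $\gamma(\text{owner},\text{exit})$ have total mass at most $3\varepsilon$.

### A.4 The approximating tensor

Let $\alpha$ and $\beta$ be the indicators of $[1,2]$ and $[-1,1]$, each convolved with the uniform density on $[-\varepsilon/2,\varepsilon/2]$. For nodes $\ell$ and $\nu$ put
$$T_\ell(e)=\alpha(2^{-\ell}t_e)-\alpha(-2^{-\ell}t_e),\qquad I_\nu(e)=\beta(2^{-\nu^+-1}t_e)-\beta(2^{-\nu^-}t_e).$$
Both $1-2^{-\varepsilon}$ and $2^\varepsilon-1$ are at least $\varepsilon/2$. Hence every triple that is not irregular satisfies
$$T_\ell(e)=h(e)\mathbf 1[\tau_e=\ell],\qquad I_\nu(e)=\mathbf 1[\nu^-\le\tau_e\le\nu^+].$$

Let $\zeta(v)=\mathbf 1[\,|L(v)\setminus\bar G|\le s_0/\varepsilon\,]$, with $\zeta=0$ on discarded features. Define
$$f(e)=\zeta(i)\zeta(j)\zeta(k)\sum_\ell\mathbf 1[\ell\in S_e]\,Q_\ell(e), \tag{6}$$
$$Q_\ell(e)=T_\ell(e)+\sum_{\nu\text{ child of }\ell}\mathbf 1[\nu\notin S_e]\,\big(\gamma(i,\nu)+\gamma(j,\nu)+\gamma(k,\nu)\big)\,I_\nu(e).$$

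**Boundedness.** Fix $e$. The terms of (6) correspond to the singletons $\{\ell\}$ with $\ell\in S_e$, and to the intervals $[\nu^-,\nu^+]$ with $\nu\notin S_e$ and the parent of $\nu$ in $S_e$. These sets of integers are pairwise disjoint and cover all nodes.

For each such $\nu$, at most one of the three values of $\gamma$ is nonzero. So every term has absolute value at most one. A term vanishes unless its set meets $\{\tau_e-1,\tau_e,\tau_e+1\}$. Therefore $|f(e)|\le3$.

**Accuracy.** Suppose that $e$ is listed, is not irregular, and has $\zeta(i)\zeta(j)\zeta(k)=1$. Only the term whose set contains $\tau_e$ is nonzero. It equals $h(e)$ if $\tau_e\in S_e$, and $\gamma(\text{owner},\text{exit})$ otherwise.

The irregular triples have mass at most $2\varepsilon$. The unlisted triples have mass at most $3\varepsilon$, by Lemma A.2 and $\eta\le\varepsilon^2$. Some $\zeta$ vanishes with probability at most $3\varepsilon$, by Markov's inequality. Together with (5), this gives $\Pr[f\ne h]\le11\varepsilon$.

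**Norm.** Say that a tensor has *cost* at most $c$ if it equals
$$\int a_i(\xi)\,b_j(\xi)\,c_k(\xi)\,d\rho(\xi)$$
for complex functions of modulus at most one and a positive measure $\rho$ of mass at most $c$. Costs add under sums and multiply under entrywise products.

The Fourier transforms of $\alpha$ and $\beta$ are bounded in modulus by $\min\{2,\,2/|\xi|,\,4/(\varepsilon\xi^2)\}$, whose integral is at most $C\log(2/\varepsilon)$. Also, $\exp(\mathrm i\xi t_e)$ is a product of three factors of modulus one, one for each feature. By Fourier inversion, $T_\ell$ and $I_\nu$ have cost at most $C\log(2/\varepsilon)$.

Let $x_\ell(i),y_\ell(j),z_\ell(k)$ indicate that $\ell$ lies in $L(i),L(j),L(k)$ respectively. Then
$$\mathbf 1[\ell\in S_e]=x_\ell y_\ell(1-2z_\ell)+x_\ell z_\ell+y_\ell z_\ell. \tag{7}$$
This has cost at most three, so each $Q_\ell$ has cost at most $c_0=C\log(2/\varepsilon)$. Fix such a representation of each $Q_\ell$, with factors $a^\ell_i,b^\ell_j,c^\ell_k$ and measure $\rho_\ell$. Let $\rho$ be the disjoint union of these measures.

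Substituting (7) into (6) splits $f$ into three real tensors. The first is $\int\hat a_i\hat b_j\hat c_k\,d\rho$, where on the $\ell$-th part of the space
$$\hat a_i=\zeta(i)x_\ell(i)\,a_i^\ell,\qquad\hat b_j=\zeta(j)y_\ell(j)\,b_j^\ell,\qquad\hat c_k=\zeta(k)(1-2z_\ell(k))\,c_k^\ell.$$
Put $\Lambda=|\bar G|+s_0/\varepsilon$. In $L^2(\rho)$ we have $\|\hat a_i\|^2,\|\hat b_j\|^2\le c_0\Lambda$, and $|\hat c_k|\le1$ pointwise. Regard complex $L^2(\rho)$ as a real inner product space, and set
$$\phi_i=\frac{\overline{\hat a_i}}{\sqrt{c_0\Lambda}},\qquad\psi_{jk}=\frac{\hat b_j\,\hat c_k}{\sqrt{c_0\Lambda}},\qquad\chi_{jk}=\frac{\hat b_j\,\overline{\hat c_k}}{\sqrt{c_0\Lambda}}.$$
These vectors have norm at most one. Both sides of (2) equal
$$(c_0\Lambda)^{-1}\operatorname{Re}\int\hat b_j\,\hat c_k\,\overline{\hat b_{j'}}\,\overline{\hat c_{k'}}\,d\rho.$$
The first tensor equals $c_0\Lambda\langle\phi_i,\psi_{jk}\rangle$, so it lies in $c_0\Lambda\,\mathcal K_1$.

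The same construction, with the roles of the features exchanged, puts the second tensor in $c_0\Lambda\,\mathcal K_1$ and the third in $c_0\Lambda\,\mathcal K_2$. Both sets are convex and contain zero, so $f\in2c_0\Lambda(\mathcal K_1+\mathcal K_2)$. By (4), $\Lambda\le C\kappa\lambda^7/\varepsilon^6$. This proves Theorem 2.1. ∎

## B Proof of Theorem 2.3 for the Generalization Analysis

We use two standard inequalities. Let $\sigma,\sigma'$ be independent sequences of uniform signs.

- *Decoupling* [12]. For vectors $B_{ab}$ in a normed space,
$$\mathbb E\Big\|\sum_{a\ne b}\sigma_a\sigma_bB_{ab}\Big\|\le4\,\mathbb E\Big\|\sum_{a\ne b}\sigma_a\sigma'_bB_{ab}\Big\|.$$
- *Matrix Khintchine* [13]. If $p\times p$ matrices $B_a$ satisfy $\|\sum_aB_aB_a^\top\|\le v$ and $\|\sum_aB_a^\top B_a\|\le v$, then $\mathbb E\|\sum_a\sigma_aB_a\|\le\sqrt{2v\ln(2p)}$.

### B.1 Light triples

It suffices to treat $\mathcal K_1$. Write $e_a=(i_a,j_a,k_a)$. Divide the triples into groups of size at most $q=\lceil m/n_1\rceil\le2m/n_1$, so that the triples in a group share their first feature. At most $2n_1$ groups are needed. Write $a\sim b$ for distinct indices in the same group.

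For $f\in\mathcal K_1$, Cauchy–Schwarz and (2) give
$$\sum_a\sigma_af(e_a)\le\sum_{\text{groups }\Gamma}\Big\|\sum_{a\in\Gamma}\sigma_a\psi_{j_ak_a}\Big\|\le\sqrt{2n_1(m+Y)}, \tag{8}$$
where
$$Y=\sum_{a\sim b}\sigma_a\sigma_b\langle\chi_{j_ak_b},\chi_{j_bk_a}\rangle.$$

Let $E_{ab}$ be the matrix indexed by $V_2\times V_3$ with a single one, in row $(j_a,k_b)$ and column $(j_b,k_a)$. Let $D$ be the diagonal matrix that counts the ordered pairs $a\sim b$ in each row. Exchanging $a$ and $b$ shows that $D$ also counts them in each column. Put
$$\bar D=\frac{mq}{n_2n_3},\qquad W=D+\bar D\,\mathrm{Id}.$$
Then $\operatorname{tr}W\le2mq$. Since the vectors $\chi_{jk}$ have norm at most one,
$$Y\le2mq\,\Big\|\sum_{a\sim b}\sigma_a\sigma_b\,W^{-1/2}E_{ab}W^{-1/2}\Big\|.$$

Decouple and condition on $\sigma'$. Set
$$E_a=\sum_{b\sim a}\sigma'_bE_{ab},\qquad B_a=W^{-1/2}E_aW^{-1/2}.$$
Two terms of $E_a$ in the same column come from triples with the same pair $(i_b,j_b)$. So each column receives at most $\Delta$ terms. By Cauchy–Schwarz, every vector $x$ satisfies
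$$\sum_a\|E_a^\top x\|^2\le\Delta\sum_{a\sim b}x_{(j_a,k_b)}^2=\Delta\,x^\top Dx.$$
Using $W^{-1}\preceq\bar D^{-1}\mathrm{Id}$ and $D\preceq W$, we obtain $\|\sum_aB_aB_a^\top\|\le\Delta/\bar D$. The pairs $(i_b,k_b)$ give the same bound for $\sum_aB_a^\top B_a$.

The matrix Khintchine inequality now yields
$$\mathbb E\sup Y\le Cmq\sqrt{\Delta\lambda/\bar D}\le C'm\sqrt{\Delta\lambda\,n_2n_3/n_1}.$$
By (8) and Jensen's inequality,
$$\mathbb E\sup_{f\in\mathcal K_1}\sum_a\sigma_af(e_a)\le C\sqrt{m\big(n_1+\sqrt{\Delta\lambda\,n_1n_2n_3}\big)}\le C(\Delta\lambda)^{1/4}\sqrt{md}.$$
This proves part (a).

### B.2 Heavy triples

This is the max-norm bound of [14]. By Grothendieck's inequality, the supremum over $\mathcal M$ is at most an absolute constant times
$$\max_{x,z}\sum_a\sigma_a\,x_{p(e_a)}z_{v(e_a)},$$
where $x$ and $z$ now range over scalar signs. There are at most $2^{|P|+N}$ choices, and each gives a sum of at most $m$ independent uniform signs. The expected maximum is therefore at most $\sqrt{2m(|P|+N)\ln2}$. This proves part (b). ∎
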